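\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\N{\mathbb{N}_{+}}
\def\R{\mathbb{R}}
\def\Prob{\mathbf{P}}
\def\e{\mathrm{e}}

\title{On the Possibility of Learning Rare Events without Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the probabilities of rare events can be learned without heavy tails and without
knowing the model. A single estimator learns the missing mass in relative error for every
infinitely supported distribution on the positive integers that is given by a closed form,
meaning a function definable in a fixed o-minimal structure such as the real exponential field.
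The formula is unknown, the tail may be as light as a formula can make it, and the error is
$n^{-1/2+o(1)}$. The same estimator succeeds when the probabilities are only \emph{asymptotic}
to an unknown closed form, at no specified rate, provided that the tail is not lighter than
doubly exponential. This threshold is exact. More generally, point probabilities and tail
probabilities can be learned down to $\exp(-n^{1/2-o(1)})$ in the first case and down to every
power of $1/n$ in the second, and neither depth can be improved. By contrast, a single sine in
the formula can make learning impossible, and regular variation does not suffice to learn a
continuous tail.
\end{abstract}

\section{Introduction}

Let $X_1,\cdots,X_n$ be drawn independently from an unknown distribution $p$ on $\N$, and let
$E_n$ be the set of symbols that do not occur among them. The \emph{missing mass}
$$
  M_n := p(E_n)
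$$
is the chance that the next draw is new. It tends to zero, so the meaningful way to estimate it
is in relative error. We use the framework of \citet{MO}.

\begin{definition}\label{def:pac}
An estimator $\hat M_n=\hat M_n(X_1,\cdots,X_n)$ \emph{PAC-learns} the missing mass in relative
error over a family $\mathcal P$ if $\hat M_n/M_n\to1$ in probability under every
$p\in\mathcal P$. The speed of convergence may depend on $p$.
\end{definition}

The classical estimator is the Good-Turing estimator \citep{Good}, the proportion of the sample
made up of symbols seen once. Its additive error is small for all distributions \citep{MS}.
\citet{OD} proved that its relative error vanishes for power laws but not for geometric
distributions, and further sufficient conditions were given by \citet{BBO} and \citet{GZ}. These
conditions call for tails heavier than geometric. \citet{MO} proved that no estimator at all
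learns the missing mass over a family of dithered geometric distributions. \citet{ABCF} gave a
Bayesian proof of distribution-free impossibility, and found rates under regular variation.

These results have been read as saying that rare events can be learned only under heavy tails.
\citet{MO} recorded one exception: a learner who is told that $p$ is geometric can estimate the
parameter and plug it in. They asked which other families can be learned. Their counterexample
has two features, a light tail and a never-ending oscillation, and their exception removes the
second only by handing over the model. This leaves a basic question. \emph{If a tail is light but
does not oscillate, can its rare events be learned by someone who does not know its form?}

Our main contribution is a positive answer, together with its exact limits. One estimator learns
the missing mass, at essentially the parametric rate, for every distribution whose tail can be
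written with arithmetic operations, exponentials, logarithms and arbitrary real constants. It
also learns every distribution that is merely asymptotic to such an expression, as long as
$p(x)\geq\exp(-\e^{O(x)})$. This second family is nonparametric, since the $1+o(1)$ factor is
unconstrained. For any lighter tail that factor makes learning impossible. So there is a critical
tail weight in this setting, but it is doubly exponential rather than geometric.

The missing mass is a consequence of a stronger fact, which also holds for tails on the real line.
Whenever a tail has a closed-form asymptotic equivalent, $n$ samples determine probabilities as
small as $n^{-K}$, for every $K$, to within a factor $1+o(1)$. In extreme value theory,
relative-error guarantees beyond the sample rest on a specified tail model and on second-order
conditions for the remainder \citep{Weissman,dHF}. \citet{deValk} reaches the levels $n^{-K}$
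under a first-order condition, with consistency for the \emph{logarithm} of the probability. We
learn the probability itself, with no specified model and no second-order condition.

Several of our tools are borrowed. Selecting the first hypothesis on a list that fits the data
goes back to \citet{Gold} and \citet{Cover}; see also \citet{BC}. Reconciling a sequence of
intervals is in the spirit of \citet{Lepski}. O-minimality is known to imply finite VC dimension,
and hence learning in \emph{additive} error \citep{Laskowski,MacSontag}. Here we use it to turn
additive error into relative error. The main new step is a propagation inequality for closed
forms (Lemma~\ref{lem:prop}), whose proof uses a decomposition theorem of \citet{KP}.

Section~\ref{sec:main} states the results and proves the positive ones.
Section~\ref{sec:discussion} describes the families that are covered, and shows that the usual
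hypothesis of extreme value theory cannot replace ours. Section~\ref{sec:summary} concludes with
open questions. The lower bounds are proved in the appendix.

\subsubsection*{Notation}
We write $f\sim g$ if $f/g\to1$ at $+\infty$. A \emph{box} is a product of nondegenerate closed
bounded intervals with rational endpoints; in $\R^0$ it is a point. For a function of
$(x,\theta)$, we write $\partial_i$, $\partial_v$ and $\nabla$ for its partial derivatives,
directional derivatives and gradient in $\theta$.

\section{Main Result}\label{sec:main}

We first say what a closed form is. Fix a countable set $\mathcal V$ of real functions that
includes $\exp$, called the \emph{vocabulary}. A subset of $\R^d$ is \emph{definable} if it is
described by a first-order formula over the reals built from $+,\cdot,<$, the functions in
$\mathcal V$, and arbitrary real constants. It is \emph{$0$-definable} if rational constants
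suffice. A function is definable if its graph is. We require two properties of $\mathcal V$.
\begin{itemize}
\item It is \emph{o-minimal}: every definable subset of $\R$ is a finite union of points and
intervals.
\item It is \emph{exponentially bounded}: every definable function on $\R$ is eventually bounded
by an iterate of $\exp$.
\end{itemize}
The reader may take $\mathcal V=\{\exp\}$ \citep{Wilkie,vdDM}. The Gamma function on $(0,\infty)$
may also be included \citep{vdDS}.

\begin{definition}
A \emph{closed form} is a definable function $g:\R\to\R$ that is positive for all large $x$. A
function $r$ on $\N$ or $\R$ has an \emph{exact form} if $r(x)=g(x)$ for all large $x$, and an
\emph{asymptotic form} if $r\sim g$, for some closed form $g$.
\end{definition}

\begin{theorem}\label{thm:mass}
There is an estimator $\hat M_n$, depending only on the vocabulary, with the following properties.
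\begin{enumerate}
\item[(i)] If $p$ has an exact form, then almost surely $|\hat M_n/M_n-1|\leq n^{-1/2+o(1)}$.
\item[(ii)] If $p$ has an asymptotic form and $\log\log(1/p(x))=O(x)$, then almost surely
$\hat M_n/M_n\to1$.
\end{enumerate}
In particular, $\hat M_n$ PAC-learns the missing mass over the union of these two families.
\end{theorem}

We deduce this from a result on individual probabilities, which covers two settings. In the
\emph{point setting}, $D=\N$ and $r(x)=p(x)$. In the \emph{tail setting}, the samples are real,
$D=\R$ and $r(x)=\Prob\{X_1>x\}$.

\begin{theorem}\label{thm:depth}
In each setting there is an estimator $\tilde r_n:D\to[0,\infty)$, depending only on the
vocabulary, for which the following hold almost surely.
\begin{enumerate}
\item[(i)] Suppose $r$ has an exact form, and put $\ell(x)=3+\log(1/r(x))$. Then for a constant
$C=C(r)$ and all large $n$,
$$
 \left|\frac{\tilde r_n(x)}{r(x)}-1\right|\leq C\sqrt{\frac{\log n}{n}}\;\ell(x)\log^2\ell(x)
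 \qquad\text{whenever } r(x)\geq\exp\left(-\frac{\sqrt n}{\log^3 n}\right).
$$
This bound tends to zero uniformly over the stated range.
\item[(ii)] Suppose $r$ has an asymptotic form. In the point setting, suppose also that
$\log\log(1/r(x))=O(x)$. Then for every $K>0$,
$$
 \sup_{x:\ r(x)\geq n^{-K}}\left|\frac{\tilde r_n(x)}{r(x)}-1\right|\to0.
$$
\end{enumerate}
In both cases, for all large $n$, $\tilde r_n$ vanishes wherever $r$ does.
\end{theorem}

The rate, the two depths and the doubly exponential threshold are all sharp, and o-minimality
cannot be dropped. Say that an estimator \emph{learns down to level $u_n$} over a family if
$\sup_{p(x)\geq u_n}|\tilde p_n(x)/p(x)-1|\to0$ in probability for each member $p$.

\begin{theorem}\label{thm:sharp}
The following hold even for estimators that know the family in question.
\begin{enumerate}
\item[(a)] Over the geometric family, no estimator of $M_n$ has relative error
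$o_{\Prob}(n^{-1/2}\log n)$ at every member, and none learns down to level $\e^{-c\sqrt n}$, for
any $c>0$.
\item[(b)] If $K_n\to\infty$, no estimator learns down to level $n^{-K_n}$ over
$\{p: p(x)\sim\e^{-\theta x}\text{ for some }\theta\in[1,2]\}$.
\item[(c)] If $h$ is a closed form with $x^{-1}\log h(x)\to\infty$, the missing mass is not
PAC-learnable over $\{p: p\sim\e^{-\theta h}\text{ for some }\theta\in[1,2]\}$.
\item[(d)] The missing mass is not PAC-learnable over the one-parameter family
$$
 p_\theta(2j-1)=\frac{2+\sin(2^{j+1}\pi\theta)}{2^{j+2}},\qquad
 p_\theta(2j)=\frac{2-\sin(2^{j+1}\pi\theta)}{2^{j+2}},\qquad j\in\N,\ \theta\in[0,1).
$$
\end{enumerate}
\end{theorem}

\begin{remark}
For a closed form $h\to\infty$, the ratio $x^{-1}\log h(x)$ has a limit in $[0,\infty]$. Hence
there is no gap between Theorem~\ref{thm:mass}(ii) and Theorem~\ref{thm:sharp}(c). As in
Definition~\ref{def:pac}, the sample size at which our guarantees begin depends on the
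distribution. This is unavoidable, since the hypotheses leave any initial segment free. We make
no claim of computational efficiency.
\end{remark}

\subsection{Proof Outline}

Write $r\sim\e^{-h}$ with $h(x)=H(x,a)$, where $H$ is one of countably many $0$-definable
functions and $a\in\R^m$ collects the real constants. We call $H(x,\theta)$ the \emph{level} of
$x$ under $\theta$. The data reveal $r$ in relative error up to level $\frac13\log n$. The
difficulty is that a formula may fit there and still be wrong farther out. It may also be
discontinuous in its parameters, unidentifiable, or singular at $a$.
\begin{itemize}
\item We present $h$ with as few real constants as possible. Then every eventual property of
$H(\cdot,a)$ holds uniformly on a box around $a$. Bad behavior at one parameter is thereby spread
over a box, where it contradicts itself.
\item For exact forms, this shows that the parameter can be estimated at the parametric rate, and
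that an error $d$ in the parameter moves level $h$ by at most about $d\,h\log^2h$.
\item For asymptotic forms the parameter cannot be estimated nearly so well. We show instead that
two members of the box that are close at levels $[T,4T]$ remain close up to level $KT$.
\item Each candidate formula that fits the data proposes intervals for the unknown probabilities.
A given candidate eventually either stops fitting or proposes only correct intervals. The
estimator moves a first guess into these intervals, one candidate after another.
\end{itemize}

\subsection{Proof Details}

We use the following standard consequences of o-minimality \citep{vdD}.
\begin{enumerate}
\item[(O1)] A definable property of $x$ holds for all large $x$ or fails for all large $x$. A
definable function of one variable is piecewise monotone, and so has a limit in
$[-\infty,\infty]$. In a definable family the number of pieces is bounded.
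\item[(O2)] A $0$-definable set is a finite union of $0$-definable cells. A cell in $\R^m$ with
empty interior is mapped injectively into $\R^{m-1}$ by a coordinate projection. A definable
function on $\R^d$ is $C^2$ on a dense open set.
\item[(O3)] A nonempty $0$-definable set contains a $0$-definable point.
\end{enumerate}
We also use the quasi-convex decomposition theorem of \citet{KP}.
\begin{enumerate}
\item[(O4)] Every definable subset of $\R^d$ is a finite union of definable sets with the
following property, for some constant $L$: any two points $u,u'$ of one set are joined inside
that set by an arc of length at most $L|u-u'|$.
\end{enumerate}

\subsubsection*{Generic Parameters}

Until we define the estimator, $h$ is a closed form with $h(x)\to\infty$. Among all ways of
writing $h(x)=H(x,a)$ for large $x$, with $H:\R\times\R^m\to\R$ $0$-definable and $a\in\R^m$, we
fix one with $m$ minimal. The next lemma expresses the familiar model-theoretic fact that $a$ is
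then generic.

\begin{lemma}[Transfer]\label{lem:transfer}
If a $0$-definable property of $(x,\theta)$ holds at $(x,a)$ for arbitrarily large $x$, then it
holds on $[x_0,\infty)\times B$, for some $x_0\in\N$ and some box $B$ with $a$ in its interior.
\end{lemma}

\begin{proof}
By (O1), the property holds at $(x,a)$ for all $x\geq x_0$, for some $x_0\in\N$. The set $A$ of
those $\theta$ for which it holds for all $x\geq x_0$ is $0$-definable and contains $a$. Suppose
$a$ is not interior to $A$. Then $a$ belongs to $A\setminus\operatorname{int}A$, and so to a
$0$-definable cell with empty interior. By (O2), $a$ is a $0$-definable function of $m-1$ of its
coordinates. This contradicts the minimality of $m$.
\end{proof}

We apply the lemma finitely many times, shrinking $B$ and increasing $x_0$ without renaming them.
If $H$ failed to be $C^2$ near $(x,a)$ for arbitrarily large $x$, it would fail to be so on a set
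with interior, contrary to (O2). We may therefore assume that on $[x_0,\infty)\times B$,
\begin{equation}\label{eq:basic}
 H\text{ is }C^2,\qquad H\geq3,\qquad \partial H/\partial x>0,\qquad
 \lim_{x\to\infty}H(x,\theta)=\infty .
\end{equation}
We may also assume that each $\partial_iH$ is either everywhere nonnegative or everywhere
nonpositive there. Then one vertex $\theta_*$ of $B$ satisfies
\begin{equation}\label{eq:vertex}
 H(x,\theta_*)\leq H(x,\theta)\qquad\text{for all }x\geq x_0,\ \theta\in B.
\end{equation}
This rational point $\theta_*$ stays fixed when $B$ is shrunk later. The next lemmas about $H$
are trivial if $m=0$, so we assume $m\geq1$ in their proofs.

\subsubsection*{Exact Models}

\begin{definition}
An \emph{exact model} is a triple $(H,B,x_0)$, with $H$ $0$-definable, $B$ a box and $x_0\in\N$,
such that $H$ is $C^1$ and at least $3$ on $[x_0,\infty)\times B$, and:
\begin{enumerate}
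\item[(E1)] $|\nabla H|\leq H\log^2H$ on $[x_0,\infty)\times B$;
\item[(E2)] for some $C$ and all $\theta,\theta'\in B$, we have
$|\theta-\theta'|\leq C\sup_{x\in\N,\,x\geq x_0}|\e^{-H(x,\theta)}-\e^{-H(x,\theta')}|$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exact}
There are $x_0$ and a box $B\ni a$ for which $(H,B,x_0)$ is an exact model.
\end{lemma}

\begin{proof}
For (E1) we use the idea behind Borel's growth lemma \citep{Borel}. Suppose that for some $i$ and
some sign, $\pm\partial_iH>\frac1mH\log^2H$ at $(x,a)$ for arbitrarily large $x$. By transfer,
this holds on a fixed box around $a$ for all large $x$. So the positive function $1/\log H$
decreases at rate at least $1/m$ along a fixed segment that starts at $a$. This is impossible,
because $1/\log H(x,a)\to0$. Hence (E1) holds at $(x,a)$ for large $x$, and by transfer on some
$[x_0,\infty)\times B$.

For (E2), choose integers $x_1,\cdots,x_d\geq x_0$ such that the vectors $\nabla H(x_i,a)$ are a
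basis for the span of $\{\nabla H(x,a):x\in\N,\ x\geq x_0\}$. Suppose $d<m$. Consider the
property that the vectors $\nabla H(x_i,\theta)$ are independent and $\nabla H(x,\theta)$ lies in
their span. It holds at $(x,a)$ for all integers $x\geq x_0$, and hence on some
$[x_0',\infty)\times B'$. Near $a$, the equations $H(x_i,\theta)=H(x_i,a)$, $i\leq d$, define a
$C^1$ manifold of dimension $m-d\geq1$. Take a nonconstant $C^1$ curve through $a$ in this
manifold and in $B'$. Every $H(x,\cdot)$ with $x\geq x_0'$ is constant along it. The curve
contains a point $a'$ with a rational coordinate, and $h(x)=H(x,a')$ for large $x$. This
contradicts the minimality of $m$.

So $d=m$, and $\theta\mapsto(\e^{-H(x_i,\theta)})_{i\leq m}$ has an invertible derivative at $a$.
It is bi-Lipschitz on a smaller box, which gives (E2).
\end{proof}

\subsubsection*{Propagation}

We begin with a linear statement.

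\begin{lemma}\label{lem:linear}
Let $\rho>1$, and let $V$ be a real vector space, of dimension at most $m$, of germs at $+\infty$
of definable functions that are $O(t^2)$. There are bounded functions $c_0,\cdots,c_{m-1}$ such
that every $u\in V$ satisfies
$$
 u(\rho^mt)=\sum\nolimits_{k<m}c_k(t)\,u(\rho^kt)\qquad\text{for all large }t.
$$
\end{lemma}

\begin{proof}
We use induction on $m$, the case $V=\{0\}$ being trivial. Pick a nonzero $w\in V$. By (O1),
$b(t)=w(\rho t)/w(t)$ is eventually positive and has a limit. The limit is finite, since otherwise
$|w|$ would outgrow every power of $t$ along a geometric progression. The linear map
$u(t)\mapsto u(\rho t)-b(t)u(t)$ annihilates $w$. Its image is therefore a space of dimension at
most $m-1$ of definable germs that are $O(t^2)$. Apply the induction hypothesis to the image and
expand.
\end{proof}

\begin{lemma}[Propagation]\label{lem:prop}
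There are $x_0$ and a box $B$ with $a$ in its interior such that the following holds. For every
$K\geq4$ and $\eta\in(0,1]$ there are $\epsilon>0$ and $T_0$ such that, for all
$\theta,\theta'\in B$ and $T\geq T_0$, if
$$
 |H(x,\theta')-H(x,\theta)|\leq\epsilon\quad\text{for all real $x\geq x_0$ with }
 T\leq H(x,\theta)\leq4T,
$$
then
$$
 |H(x,\theta')-H(x,\theta)|\leq\eta\quad\text{for all real $x\geq x_0$ with }
 4T\leq H(x,\theta)\leq KT.
$$
\end{lemma}

The hypothesis need not bring $\theta'$ close enough to $\theta$ for a Taylor expansion to be of
use. Quasi-convexity takes its place.

\begin{proof}
\emph{Step 1: quantiles.} For $t$ larger than $\max_BH(x_0,\cdot)$, let $\xi(t,\theta)$ be the
solution $x>x_0$ of $H(x,\theta)=t$, and put
$$
 Q(t,\theta)=H(\xi(t,\theta),\theta_*).
$$
This function is $0$-definable and $C^2$. It increases to infinity with $t$, and $0\leq Q\leq t$
by \eqref{eq:vertex}. Write $Q'$ and $Q''$ for its derivatives in $t$. We claim that, on some
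$[t_0,\infty)\times B$,
\begin{equation}\label{eq:Q}
 t^{-2}\leq Q'\leq2,\qquad |tQ''|\leq3Q',\qquad |\partial_iQ|\leq t^2 .
\end{equation}
By transfer and (O1), it is enough to exclude that one of these fails at $(t,a)$ for all large
$t$. If $Q'<t^{-2}$ then $Q$ is bounded, and if $Q'>2$ then eventually $Q>t$. If $tQ''/Q'$ stays
above $3$ or below $-3$, then integration contradicts the bounds just obtained for $Q'$. If
$\pm\partial_iQ>t^2$, then by transfer this holds on a fixed box, which contradicts
$0\leq Q\leq t$. This proves \eqref{eq:Q}.

\emph{Step 2: an infinitesimal recurrence.} Let $\rho=2^{1/m}$. Apply Lemma~\ref{lem:linear} to
the span of the germs $\partial_iQ(\cdot,a)$. For some integer $C$ we get
\begin{equation}\label{eq:inf}
 |\partial_vQ(2t,\theta)|\leq C\sum\nolimits_{k<m}|\partial_vQ(\rho^kt,\theta)|
 \qquad\text{for all }v\in\R^m,
\end{equation}
at $\theta=a$ for all large $t$. By transfer, \eqref{eq:inf} holds on some $[t_0,\infty)\times B$.

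\emph{Step 3: a recurrence for differences.} On $U=(t_0,\infty)\times\operatorname{int}B$ define
$$
 \Phi(t,\theta)=\big(t,\ t^{-3}\theta,\ Q(t,\theta),Q(\rho t,\theta),\cdots,
 Q(\rho^{m-1}t,\theta)\big),\qquad \Psi(t,\theta)=Q(2t,\theta).
$$
The first $m+1$ coordinates make $\Phi$ an embedding. The $t$-derivatives of $\Phi$ and $\Psi$ are
bounded by \eqref{eq:Q}, and $t$ is itself a coordinate of $\Phi$. Together with \eqref{eq:inf},
this gives $|d\Psi(w)|\leq C_1|d\Phi(w)|$ for every tangent vector $w$ at every point of $U$. So
along an arc in $\Phi(U)$, the function $\Psi\circ\Phi^{-1}$ changes by at most $C_1$ times the
length. Applying (O4) to $\Phi(U)$, we cover $U$ by finitely many definable subsets $U_j$ such
that
\begin{equation}\label{eq:lip}
 |\Psi(u)-\Psi(u')|\leq C_2|\Phi(u)-\Phi(u')|\qquad\text{for all }u,u'\in U_j,
\end{equation}
with $C_2$ an integer.

That the $U_j$ have union $U$ and satisfy \eqref{eq:lip} is a $0$-definable condition on the real
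constants in their formulas. By (O3) we may therefore take the $U_j$ to be $0$-definable. One of
them contains $(t,a)$ for arbitrarily large $t$. By transfer, after shrinking $B$ and increasing
$t_0$, it contains all of $[t_0,\infty)\times B$. This is our final box. For $\theta,\theta'\in B$,
the difference $\Delta(t)=Q(t,\theta')-Q(t,\theta)$ now satisfies
$$
 |\Delta(2t)|\leq C_3\Big(t^{-3}+\sum\nolimits_{k<m}|\Delta(\rho^kt)|\Big),\qquad t\geq t_0.
$$
This extends a bound for $\Delta$ on $[S,2\rho^jS]$ to one on $[S,2\rho^{j+1}S]$. Iterating,
\begin{equation}\label{eq:remez}
 \sup_{[S,KS]}|\Delta|\leq C_K\Big(S^{-3}+\sup_{[S,2S]}|\Delta|\Big),\qquad S\geq t_0,
\end{equation}
where $C_K$ does not depend on $S$, $\theta$ or $\theta'$.

\emph{Step 4: back to levels.} Assume the hypothesis of the lemma, with $\epsilon\leq1$ and $T$
large. Put $q=Q'(T,\theta)\geq T^{-2}$. By \eqref{eq:Q},
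$$
 (t/T)^{-3}\,q\leq Q'(t,\theta)\leq(t/T)^3\,q\qquad\text{for }t\geq T.
$$
For $t\in[3T/2,3T]$, the hypothesis places $\xi(t,\theta')$ between $\xi(t-\epsilon,\theta)$ and
$\xi(t+\epsilon,\theta)$. Hence $|\Delta(t)|\leq64\epsilon q$. By \eqref{eq:remez} with $S=3T/2$,
$$
 |\Delta|\leq C_K(T^{-1}+64\epsilon)\,q\leq\eta\,(2K)^{-3}q\qquad\text{on }[3T/2,\,3KT/2],
$$
if $\epsilon$ is small and $T$ is large, in terms of $K$ and $\eta$. Now let
$t=H(x,\theta)\in[4T,KT]$. Since $Q'(\cdot,\theta)\geq(2K)^{-3}q$ on $[t-\eta,t+\eta]$, we obtain
$$
 Q(t-\eta,\theta')\leq Q(t,\theta)\leq Q(t+\eta,\theta').
$$
As $H(\cdot,\theta_*)$ is strictly increasing, this says that
$\xi(t-\eta,\theta')\leq x\leq\xi(t+\eta,\theta')$. Thus $|H(x,\theta')-t|\leq\eta$.
\end{proof}

\subsubsection*{Approximate Models}

\begin{definition}
An \emph{approximate model} is a tuple $(H,B,x_1,K,\eta,\epsilon)$ with $H$ $0$-definable, $B$ a
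box, $x_1,K\in\N$, and rationals $0<4\epsilon\leq\eta\leq1$. We require that $H$ be continuous on
$[x_1,\infty)\times B$, that $\min_BH(x,\cdot)\to\infty$, and that the sets
$$
 D_\theta(T)=\{x\in D:\ x\geq x_1,\ H(x,\theta)\leq T\}
$$
satisfy the following for all large $T$ and all $\theta,\theta'\in B$.
\begin{enumerate}
\item[(P)] If $|H(\cdot,\theta')-H(\cdot,\theta)|\leq4\epsilon$ on $D_\theta(T)$, then
$|H(\cdot,\theta')-H(\cdot,\theta)|\leq\eta$ on $D_\theta(KT)$.
\end{enumerate}
\end{definition}

When $D=\N$ we assume that $\log h(x)=O(x)$. The ratio $h(x+1)/h(x)$ has a limit by (O1), and the
assumption makes it finite. By transfer, there is then an integer $\Lambda$ with
\begin{equation}\label{eq:Lambda}
 H(x+1,\theta)\leq\Lambda H(x,\theta)\qquad\text{on }[x_0,\infty)\times B.
\end{equation}
When $D=\R$ we assume nothing and put $\Lambda=1$. Take $B$ and $x_0$ so that
Lemma~\ref{lem:prop} holds as well.

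\begin{lemma}\label{lem:approx}
For all $K\in\N$ and rational $\eta\in(0,1]$ there is $\epsilon$ such that
$(H,B,x_1,K,\eta,\epsilon)$ is an approximate model for every integer $x_1\geq x_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and \eqref{eq:vertex}, only (P) needs proof. For large $T$, all points whose
level is comparable to $T$ lie beyond $x_1$, uniformly in $\theta\in B$. If $D=\R$, apply
Lemma~\ref{lem:prop} with $T/4$ and $4K$.

Let $D=\N$. By (O1), there is $N$, independent of $\theta$ and $\theta'$, such that at most $N$
points cut $[x_0,\infty)$ into intervals on which $H(\cdot,\theta')-H(\cdot,\theta)$ is monotone.
Put $\lambda=4\Lambda^2$. The difference is then monotone on at least one of the $N+1$ real
intervals
$$
 \{x\geq x_0:\ \lambda^{-j-1}T\leq H(x,\theta)\leq\lambda^{-j}T\},\qquad j=0,\cdots,N.
$$
For that $j$, put $T'=\Lambda\lambda^{-j-1}T$. By \eqref{eq:Lambda}, the first integer of the
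interval has level at most $T'$, and the last has level at least $4T'$. The difference is at most
$4\epsilon$ in absolute value at these two integers, and so at all real points between them.
Lemma~\ref{lem:prop}, applied with $T'$ and $K\lambda^{N+1}$, gives (P) when $\epsilon$ is small
enough.
\end{proof}

\subsubsection*{The Estimator}

Let $\hat r_n$ be the empirical version of $r$, and put $\tau_n=2\sqrt{\log n/n}$ and
$T_n=\frac13\log n$. By the Dvoretzky-Kiefer-Wolfowitz inequality \citep{Massart} and the
Borel-Cantelli lemma, almost surely
\begin{equation}\label{eq:dkw}
 \sup\nolimits_D|\hat r_n-r|\leq\tau_n\ \text{ for all large }n,
 \qquad\text{and $\hat r_n=0$ wherever $r=0$.}
\end{equation}
This is the only property of the sample that the proof of Theorem~\ref{thm:depth} uses.

There are countably many exact models and countably many approximate models. Fix a list of each.
A model \emph{fits} at time $n$ if some rational $\theta\in B$, called a \emph{witness}, satisfies
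\begin{align*}
 |\hat r_n(x)-\e^{-H(x,\theta)}|&\leq2\tau_n &&\text{for all }x\in D,\ x\geq x_0
   &&\text{(exact model),}\\
 |\log\hat r_n(x)+H(x,\theta)|&\leq\epsilon &&\text{for all }x\in D_\theta(T_n)
   &&\text{(approximate model).}
\end{align*}
We always use the first witness in a fixed enumeration. An approximate model that fits, with
witness $\theta$, \emph{proposes} for $r(x)$ the interval
$$
 [\e^{-2\eta},\e^{2\eta}]\cdot\e^{-H(x,\theta)}\ \text{ if }x\in D_\theta(KT_n),
 \qquad [\e^{-2\eta},\e^{2\eta}]\cdot\hat r_n(x)\ \text{ if }x<x_1,
$$
and makes no proposal at other points. The estimator $\tilde r_n$ is built in two stages.
\begin{enumerate}
\item Let $j_n$ be the least index $j\leq n$ of an exact model that fits. With that model and its
witness, the first guess is $\e^{-H(x,\theta)}$ for $x\geq x_0$ and $\hat r_n(x)$ for $x<x_0$. If
there is no such index, let $j_n=n$ and let the first guess be $\hat r_n$.
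\item For $i=j_n,j_n-1,\cdots,1$, in this order, and at each $x$ where the $i$th approximate model
proposes an interval, move the current guess to the nearest point of that interval.
\end{enumerate}

\begin{lemma}[Soundness]\label{lem:sound}
Suppose $r$ has an asymptotic form and \eqref{eq:dkw} holds. For each approximate model and all
large $n$, every interval that it proposes at time $n$ contains the true value $r(x)$.
\end{lemma}

\begin{proof}
For $x<x_1$ this follows from \eqref{eq:dkw}, because the nonzero values of $r$ are bounded away
from zero there. For the other points, we may assume that the model fits infinitely often. If
$\theta$ is a witness at a large time $n$, then $\hat r_n\geq\e^{-1}n^{-1/3}$ on $D_\theta(T_n)$,
and \eqref{eq:dkw} gives
\begin{equation}\label{eq:witness}
 |\log r+H(\cdot,\theta)|\leq2\epsilon\qquad\text{on }D_\theta(T_n).
\end{equation}
The set $D_\theta(KT_n)$ is bounded, so $H$ is bounded on $D_\theta(KT_n)\times B$. Choose a later
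time $n'$ at which the model fits and $T_{n'}$ exceeds this bound, and let $\theta'$ be its
witness. Then $D_\theta(KT_n)\subseteq D_{\theta'}(T_{n'})$, so
$|\log r+H(\cdot,\theta')|\leq2\epsilon$ on $D_\theta(KT_n)$. With \eqref{eq:witness}, this
verifies the hypothesis of (P). We conclude that
$|\log r+H(\cdot,\theta)|\leq\eta+2\epsilon\leq2\eta$ on $D_\theta(KT_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We work on the event \eqref{eq:dkw}. Say that an exact model \emph{contains} $r$ if
$r=\e^{-H(\cdot,\theta)}$ on $D\cap[x_0,\infty)$ for some $\theta\in B$. An exact model that fits
infinitely often contains $r$, as we see by taking a limit point of its witnesses. Conversely,
(E1) makes $\theta\mapsto\e^{-H(\cdot,\theta)}$ Lipschitz in the supremum norm, so a model that
contains $r$ fits for all large $n$. By Lemma~\ref{lem:exact}, some exact model contains $r$ if
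and only if $r$ has an exact form. In that case $j_n$ is eventually the least index of such a
model. Otherwise $j_n\to\infty$.

(i) Let $\theta^\circ$ be the true parameter in the model that is eventually selected, and let
$\theta$ be the witness at time $n$. By (E2), $d:=|\theta-\theta^\circ|=O(\tau_n)$. Fix
$x\geq x_0$ and put $t=H(x,\theta^\circ)=\log(1/r(x))$. By (E1),
$$
 \left|\frac1{\log H(x,\theta)}-\frac1{\log t}\right|\leq d.
$$
If $d\,t\log^2t\leq\frac12$, this gives $|\log H(x,\theta)-\log t|\leq2d\log^2t$, and hence
$|H(x,\theta)-t|\leq4d\,t\log^2t$. For $t\leq\sqrt n/\log^3n$, the quantity $d\,t\log^2t$ tends to
zero uniformly. So the first guess obeys the claimed bound for $x\geq x_0$. For $x<x_0$, the bound
and the claim about zeros follow from \eqref{eq:dkw}.

Since $j_n$ is bounded, Lemma~\ref{lem:sound} shows that eventually all the intervals used in the
second stage are correct. Moving a guess into a correct interval can only bring it closer to
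$r(x)$.

(ii) By (i), we may assume that $j_n\to\infty$. Let $r\sim\e^{-h}$, and take $H,a,B,\Lambda$ as in
Lemma~\ref{lem:approx}. We prove the claim at depth $n^{-K_0}$. Fix a rational $\eta\in(0,1]$ and
an integer $K>3\Lambda K_0$. Take $\epsilon$ from Lemma~\ref{lem:approx}, and then take $x_1$ so
large that $|\log r+H(\cdot,a)|\leq\epsilon/3$ on $D\cap[x_1,\infty)$. Let $i$ be the index of the
resulting approximate model.

This model fits for all large $n$. Indeed, the set $\{x\geq x_1:\min_BH(x,\cdot)\leq T_n\}$ is
bounded, so some rational $\theta\in B$ has $|H(\cdot,\theta)-H(\cdot,a)|\leq\epsilon/3$ on it. On
$D_\theta(T_n)$ we then have $r\geq\e^{-1}n^{-1/3}$, and so $|\log(\hat r_n/r)|\leq\epsilon/3$.

Now let $\theta$ be the witness that is actually used, and let $x'=\max D_\theta(KT_n)$. We have
$H(x',\theta)\geq KT_n/\Lambda$, by \eqref{eq:Lambda} if $D=\N$ and by continuity if $D=\R$. Since
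$H(\cdot,a)$ is increasing, Lemma~\ref{lem:sound} gives, for large $n$ and all $x>x'$,
$$
 r(x)\leq\e^{\epsilon}r(x')\leq\e^{3\eta}n^{-K/(3\Lambda)}<n^{-K_0}.
$$
So model $i$ proposes a correct interval at every $x$ with $r(x)\geq n^{-K_0}$. It proposes
$\{0\}$ at every zero of $r$, as these lie below $x_1$. Once $j_n\geq i$, the guess after step $i$
is therefore within a factor $\e^{4\eta}$ of $r(x)$ at all these points. The remaining steps
involve only the models $i-1,\cdots,1$. Their intervals are eventually correct, so they do no
harm. As $\eta$ was arbitrary, the proof is complete.
\end{proof}

\subsubsection*{The Missing Mass}

It remains to sum the estimates over the unseen symbols, while keeping out the far tail where they
carry no guarantee. Let $\tilde p_n$ be the estimator of Theorem~\ref{thm:depth} in the point
setting, and let $Z=1+\max_{i\leq n}X_i$. Put $\bar p_n(x)=\tilde p_n(x)$ for $x<Z$, and
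$\bar p_n(x)=\min_{Z\leq y\leq x}\tilde p_n(y)$ for $x\geq Z$. With $N_n=\#\{i\leq n:X_i>n^2\}$,
define
$$
 \hat M_n=\min\Big\{1,\ \sum_{x\in E_n,\ x\leq n^2}\bar p_n(x)+\frac{N_n}{n}\Big\}.
$$

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
All statements below hold almost surely for large $n$. Let $\delta_n$ stand for a quantity that is
at most $n^{-1/2+o(1)}$ in case (i) and is $o(1)$ in case (ii). Write $p\sim\e^{-h}$, with eventual
equality in case (i). The function $h$ is eventually increasing, and $Z\to\infty$. So if
$\tilde p_n$ has relative error $\delta_n$ on an initial segment of $\N$, then so does $\bar p_n$.
By (O1) and the summability of $p$, the limit $s=\lim h(x)/\log x$ exists in $[1,\infty]$.

\emph{Polynomial tails: $s<\infty$.} Here $p(x)=x^{-s+o(1)}$. Every nonzero $p(x)$ with
$x\leq n^2$ is at least $n^{-3s}$. By Theorem~\ref{thm:depth}, the sum in $\hat M_n$ estimates
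$p(E_n\cap[1,n^2])$ with relative error $\delta_n$. At least $n$ symbols of $(n,3n]$ are unseen,
so $M_n\geq n^{1-s-o(1)}$. Let $R_n=p(E_n\cap(n^2,\infty))$, and note that
$R_n\leq\sigma_n:=\Prob\{X_1>n^2\}\leq n^{2-2s+o(1)}$.

If $s>3/2$, then $\sum\sigma_n<\infty$. Hence $X_i\leq i^2$ for all large $i$, and eventually
$N_n=0$. The remaining relative error is $R_n/M_n\leq n^{1-s+o(1)}\leq n^{-1/2}$. If $s\leq3/2$,
Bernstein's inequality and the Borel-Cantelli lemma give
\begin{align*}
 |N_n/n-R_n|&\leq|N_n/n-\sigma_n|+n\max\nolimits_{x>n^2}p(x)\\
 &\leq\big(n^{1/2-s}+n^{-1}+n^{1-2s}\big)\,n^{o(1)}\ \leq\ n^{-1/2+o(1)}M_n.
\end{align*}

\emph{Lighter tails: $s=\infty$.} Now $C=\sum_x\sqrt{p(x)}$ is finite, and
\begin{equation}\label{eq:small}
 p(\{x:p(x)\leq u\})\leq C\sqrt u\qquad\text{for all }u>0.
\end{equation}
Taking $u=n^{-6}$, the Borel-Cantelli lemma shows that no sampled symbol has probability below
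$n^{-6}$. Thus $h(Z-1)\leq7\log n$. Since $Z$ is unseen, \eqref{eq:dkw} gives $p(Z)\leq\tau_n$,
and so $\e^{-h(Z)}\leq n^{-1/3}$. Let $Z'$ be the first integer after $Z$ with
$h(Z')\geq20h(Z)$.

If $h(x+1)/h(x)$ has a finite limit, as it does in case (ii), then $h(Z')=O(\log n)$. Otherwise we
are in case (i), and $Z'=Z+1$. We then use the fact that $\log h(x+2)=o(h(x))$. If this failed,
(O1) would give $h(x+2)\geq\e^{ch(x)}$ for some $c>0$ and all large $x$. Then $h(x+2j)$ would grow
like a tower of height $j$, contrary to exponential boundedness. Hence $h(Z')=n^{o(1)}$.

In either case Theorem~\ref{thm:depth} shows that $\bar p_n$ has relative error $\delta_n$ on
$[1,Z']$. Also $Z'=n^{o(1)}$, because $s=\infty$, and so $Z'\leq n^2$ and $N_n=0$. The symbols
beyond $Z'$ contribute $O(\e^{-10h(Z)})$ to $M_n$, by \eqref{eq:small}. They contribute at most
$n^2\tilde p_n(Z')=O(n^2\e^{-20h(Z)})$ to $\hat M_n$. Both amounts are $O(p(Z)/n)$, while
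$M_n\geq p(Z)$.
\end{proof}

\section{Discussions}\label{sec:discussion}

\subsection{Continuous tails and extreme value theory}

For samples from a continuous distribution on $\R$ with tail function $r$, the analogue of the
missing mass is
$$
 W_n=r\big(\max\nolimits_{i\leq n}X_i\big),
$$
the chance that the next sample sets a record. The variables $r(X_i)$ are uniform, so almost
surely $W_n\geq n^{-3}$ for large $n$. By Theorem~\ref{thm:depth}, $\tilde r_n(\max_iX_i)$ learns
$W_n$ in relative error whenever $r$ has an asymptotic form, whatever the weight of the tail.

\citet{MO} showed that $W_n$ cannot be learned distribution-free, and took this as a reason for
the regularity assumptions of extreme value theory. An earlier impossibility result, for the
density of the maximum, is due to \citet{BD}. One may therefore ask whether the basic assumption
of that theory would already do the work of an asymptotic form. It would not, even for heavy tails
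with a known index.

\begin{theorem}\label{thm:evt}
Fix $\alpha>0$. No estimator satisfies $\hat W_n/W_n\to1$ in probability for every continuous
distribution whose tail is regularly varying with index $-\alpha$.
\end{theorem}

The proof is in the appendix. We thus have three degrees of knowledge about a tail, with three
different depths. An unknown exact form takes us to $\exp(-n^{1/2-o(1)})$. An unknown asymptotic
form takes us to every power of $1/n$. Regular variation does not take us to the largest sample.

\subsection{The families that are covered}

With the Gamma function in the vocabulary, exact forms include the Poisson, negative binomial,
logarithmic, Zipf-Mandelbrot, Yule-Simon, discrete Weibull and discrete Gaussian laws. They
include all finite mixtures of these, with no bound on the number of components. They also include
$p\propto\e^{-f}$ whenever $f$ is computed by a feedforward network with ReLU or sigmoid units and
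$\e^{-f}$ is summable. A normalizing constant needs no formula, since it is just one more real
constant.

Asymptotic forms are much more common, because an exact tail asymptotic is often available when
the distribution itself is not. With $\mathcal V=\{\exp\}$ they include the Gaussian, gamma,
lognormal and Student tails. They include the Cram\'er-Lundberg tails of non-lattice waiting times
\citep{Asmussen}, the power tails of random recursions \citep{Goldie}, and the tails of Gaussian
maxima found by \citet{Pickands}. On the integers, they include laws whose generating function has
a single dominant singularity of algebraic-logarithmic type \citep{FS}. Theorem~\ref{thm:depth}
turns each such asymptotic theorem into a learning guarantee. The learner need not know which
theorem applies, its constants, or the size of its error term.

Theorem~\ref{thm:sharp}(d) shows that the number of parameters is not the explanation. That family
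is a version of the dithered geometric construction of \citet{MO} with a single parameter, on
which every probability depends analytically. It is still not learnable, because its sensitivity
to the parameter is of order $1/p(x)$. Property (E1) says that for a closed form in a minimal
presentation, the sensitivity is at most nearly linear in $\log(1/p(x))$.

\section{Summary}\label{sec:summary}

We have shown that one estimator learns the missing mass of every distribution with an exact form,
and of every distribution with an asymptotic form down to doubly exponential tails. The same
method learns far rarer events, and we have determined how much rarer in each case. Heavy tails
are thus not needed for learning rare events, and on the real line they are not enough. A tail
that eventually follows some non-oscillating formula can be learned without knowing the formula.

Several questions remain. Our estimator searches through all models, and it would be valuable to
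reach the same depths in polynomial time for a rich vocabulary. The rate in
Theorem~\ref{thm:mass}(i) matches the lower bound only up to a factor $n^{o(1)}$, and we do not
know the exact cost of ignorance of the formula. Finally, our arguments use the order of the line.
Which rare events can be learned from closed forms in several dimensions?

\begin{thebibliography}{99}\small

\bibitem[Asmussen(2003)]{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}. Springer,
2nd edition, 2003.

\bibitem[Ayed et~al.(2021)]{ABCF} F.~Ayed, M.~Battiston, F.~Camerlenghi and S.~Favaro. On
consistent and rate optimal estimation of the missing mass. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.}, 57, 2021.

\bibitem[Barron and Cover(1991)]{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density
estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem[Beirlant and Devroye(1999)]{BD} J.~Beirlant and L.~Devroye. On the impossibility of
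estimating densities in the extreme tail. \emph{Statist. Probab. Lett.}, 43, 1999.

\bibitem[Ben-Hamou et~al.(2017)]{BBO} A.~Ben-Hamou, S.~Boucheron and M.~I. Ohannessian.
Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass,
with applications. \emph{Bernoulli}, 23, 2017.

\bibitem[Borel(1897)]{Borel} \'E.~Borel. Sur les z\'eros des fonctions enti\`eres. \emph{Acta
Math.}, 20, 1897.

\bibitem[Cover(1973)]{Cover} T.~M. Cover. On determining the irrationality of the mean of a random
variable. \emph{Ann. Statist.}, 1, 1973.

\bibitem[de~Haan and Ferreira(2006)]{dHF} L.~de~Haan and A.~Ferreira. \emph{Extreme Value Theory:
An Introduction}. Springer, 2006.

\bibitem[de~Valk(2016)]{deValk} C.~de~Valk. Approximation of high quantiles from intermediate
quantiles. \emph{Extremes}, 19, 2016.

\bibitem[Flajolet and Sedgewick(2009)]{FS} P.~Flajolet and R.~Sedgewick. \emph{Analytic
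Combinatorics}. Cambridge University Press, 2009.

\bibitem[Gold(1967)]{Gold} E.~M. Gold. Language identification in the limit. \emph{Information and
Control}, 10, 1967.

\bibitem[Goldie(1991)]{Goldie} C.~M. Goldie. Implicit renewal theory and tails of solutions of
random equations. \emph{Ann. Appl. Probab.}, 1, 1991.

\bibitem[Good(1953)]{Good} I.~J. Good. The population frequencies of species and the estimation of
population parameters. \emph{Biometrika}, 40, 1953.

\bibitem[Grabchak and Zhang(2017)]{GZ} M.~Grabchak and Z.~Zhang. Asymptotic properties of Turing's
formula in relative error. \emph{Machine Learning}, 106, 2017.

\bibitem[Kurdyka and Parusi\'nski(2006)]{KP} K.~Kurdyka and A.~Parusi\'nski. Quasi-convex
decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud.
Pure Math.}, 43:137--177, 2006.

\bibitem[Laskowski(1992)]{Laskowski} M.~C. Laskowski. Vapnik-Chervonenkis classes of definable
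sets. \emph{J. London Math. Soc.}, 45, 1992.

\bibitem[Lepski(1990)]{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory Probab. Appl.}, 35, 1990.

\bibitem[Macintyre and Sontag(1993)]{MacSontag} A.~Macintyre and E.~D. Sontag. Finiteness results
for sigmoidal ``neural'' networks. In \emph{STOC}, 1993.

\bibitem[Massart(1990)]{Massart} P.~Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz
inequality. \emph{Ann. Probab.}, 18, 1990.

\bibitem[McAllester and Schapire(2000)]{MS} D.~McAllester and R.~E. Schapire. On the convergence
rate of Good-Turing estimators. In \emph{COLT}, 2000.

\bibitem[Mossel and Ohannessian(2015)]{MO} E.~Mossel and M.~I. Ohannessian. On the impossibility
of learning the missing mass. arXiv:1503.03613, 2015.

\bibitem[Ohannessian and Dahleh(2012)]{OD} M.~I. Ohannessian and M.~A. Dahleh. Rare probability
estimation under regularly varying heavy tails. In \emph{COLT}, 2012.

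\bibitem[Pickands(1969)]{Pickands} J.~Pickands. Upcrossing probabilities for stationary Gaussian
processes. \emph{Trans. Amer. Math. Soc.}, 145, 1969.

\bibitem[van~den Dries(1998)]{vdD} L.~van~den Dries. \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\bibitem[van~den Dries and Miller(1994)]{vdDM} L.~van~den Dries and C.~Miller. On the real
exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 1994.

\bibitem[van~den Dries and Speissegger(2000)]{vdDS} L.~van~den Dries and P.~Speissegger. The field
of reals with multisummable series and the exponential function. \emph{Proc. London Math. Soc.},
81, 2000.

\bibitem[Weissman(1978)]{Weissman} I.~Weissman. Estimation of parameters and large quantiles based
on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.}, 73, 1978.

\bibitem[Wilkie(1996)]{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the
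ordered field of real numbers by restricted Pfaffian functions and the exponential function.
\emph{J. Amer. Math. Soc.}, 9, 1996.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:sharp}}

\paragraph{(Two-point principle)} We use an averaged form of Le Cam's method. Let $(p_\omega)$ be
a family with a random index $\omega$. For each $n$ in an infinite set, let $\omega'$ be another
index with the same law. Write $P$ and $P'$ for the laws of $n$ samples from $p_\omega$ and
$p_{\omega'}$. Suppose that, with probability at least $c>0$ over the indices, there is a set $A$
of samples such that
\begin{itemize}
\item the overlap $\sum_A\min(P,P')$ is at least $c$, and
\item on $A$, the logarithms of the two quantities to be estimated differ by at least $\gamma_n$.
\end{itemize}
On $A$, any estimate misses one of the two logarithms by at least $\gamma_n/2$. The probability of
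such a miss, averaged over $\omega$, is therefore at least $c^2/2$. By dominated convergence,
there is a fixed $\omega$ for which it does not tend to zero.

The overlap is bounded below if $P(A)$ is bounded below and
$\chi^2(p_\omega\|p_{\omega'})\leq C/n$. Indeed, $P/P'$ then has mean at most $\e^C$ under $P$, so
the overlap is at least $(P(A)-\e^C/R)/R$ for every $R\geq1$.

\paragraph{(Part a)} Let $p_\omega(x)=(1-\omega)\omega^{x-1}$, with $\omega$ uniform on
$[\frac13,\frac23)$, and let $\omega'=\omega+n^{-1/2}$, taken cyclically in this interval. Apart
from the wrap-around, whose probability vanishes, we have
$\chi^2(p_\omega\|p_{\omega'})=O(1/n)$ and
$$
 \log\frac{p_{\omega'}(x)}{p_\omega(x)}\geq\frac{\frac32(x-1)-3}{\sqrt n}\geq\frac{x}{\sqrt n}
 \qquad\text{for }x\geq9.
$$
With probability tending to one, every $x\leq\frac12\log n$ is seen. On that event the logarithms
of the two missing masses differ by at least $\frac12n^{-1/2}\log n$. For the second claim, take
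$x=\lfloor c\sqrt n/2\rfloor$. Then $p_\omega(x)\geq3^{-x}\geq\e^{-c\sqrt n}$, and the two
logarithms differ by at least $c/4$.

\paragraph{(Parts b and c)} In (b), put $h(x)=x$. We choose integers $n_k\to\infty$ and
$b_k\leq y_k<b_{k+1}$ such that
\begin{equation}\label{eq:scales}
 n_k\sum\nolimits_{x\geq b_k}\e^{-h(x)}\to0\qquad\text{and}\qquad\frac{h(b_k-1)}{h(y_k)}\to0.
\end{equation}
In (b), take $b_k=\lceil2\log n_k\rceil$ and $y_k=\lfloor\frac12K_{n_k}\log n_k\rfloor$ along a
sparse sequence $n_k$. In (c), where $h(x+1)/h(x)\to\infty$, take $b_k=y_k$ and
$n_k=\lceil\e^{h(y_k)/2}\rceil$ along a sparse sequence $y_k$. By thinning, we may assume that
$b_1>1$, that $h$ is increasing from $b_1$ on, that $\sum_{x\geq b_1}\e^{-h(x)}\leq\frac12$, and
that $h(y_{k+1})\geq2h(y_k)\geq4$.

Let $\omega_1,\omega_2,\cdots$ be independent fair bits, and put
$\theta_k=1+\sum_{i\leq k}\omega_i/h(y_i)\in[1,2]$. Define
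$$
 p_\omega(x)=\e^{-\theta_kh(x)}\qquad\text{for }b_k\leq x<b_{k+1},
$$
and place the remaining mass at $1$. On the $k$th block,
$$
 0\leq(\theta_\infty-\theta_k)h(x)\leq2h(b_{k+1}-1)/h(y_{k+1})\to0,
$$
so $p_\omega\sim\e^{-\theta_\infty h}$. At sample size $n_k$, let $\omega'$ be $\omega$ with its
$k$th bit flipped. By \eqref{eq:scales}, the total variation distance between $P$ and $P'$ tends
to zero. The logarithms of $p_\omega(y_k)$ and $p_{\omega'}(y_k)$ differ by $1$.

In (b), we have $p_\omega(y_k)\geq\e^{-2y_k}\geq n_k^{-K_{n_k}}$, and the claim follows. In (c),
there are $O(\log n_k)$ support points below $y_k$, each of probability $n_k^{-o(1)}$. With
probability tending to one, the sample consists of exactly these points. The missing mass is then
$\sum_{x\geq y_k}p_\omega(x)=(1+o(1))\,p_\omega(y_k)$, uniformly in $\omega$, and the claim
follows again.

\paragraph{(Part d)} Let $\theta$ be uniform on $[0,1)$. At sample size $n=2^{k+3}$, let
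$\theta'=\theta+2^{-k-1}$ modulo $1$. Write $s_j=\sin(2^{j+1}\pi\theta)$, and define $s_j'$
likewise. Then $s_j'=s_j$ for $j>k$, $s_k'=-s_k$, and $|s_j'-s_j|\leq\pi2^{j-k}$ for $j\leq k$.
Hence
$$
 \chi^2(p_\theta\|p_{\theta'})\leq\frac{\pi^2}{2}\sum\nolimits_{j\leq k}2^{j-2k}\leq\frac{8\pi^2}{n}.
$$
We use the pivotal event of \citet{MO}: let $A$ be the event that the observed symbols are exactly
$1,\cdots,2k-1$. Conditioning on seeing no larger symbol and applying a union bound,
$$
 P(A)\geq(1-2^{1-k})^n\Big(1-2\sum\nolimits_{i\geq1}\e^{-2^i}\Big),
$$
which is bounded away from zero for $k\geq2$. On $A$, the two missing masses are
$(6-s_k)/2^{k+2}$ and $(6+s_k)/2^{k+2}$. With probability $2/3$ we have $|s_k|\geq\frac12$, and
then they differ by a factor of at least $13/11$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:evt}}

An increasing transformation of the data does not change $W_n$, so we work with
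$Y_i=\alpha\log X_i$. Let $\Prob\{Y_1>y\}=\e^{-\varphi(y)}$, where $\varphi$ is continuous,
increasing and piecewise linear on $[0,\infty)$, with $\varphi(0)=0$. If the slope of $\varphi$
tends to $1$, then the tail of $X_1$ is regularly varying with index $-\alpha$. Suppose that
$\hat W_n$ is consistent for all such $\varphi$, and write $Y^*=\max_{i\leq n}Y_i$.

We construct functions $\varphi_k$, each with slope eventually equal to $1$, starting from
$\varphi_1(y)=y$. Write $\Prob_k$ for the corresponding law. Given $\varphi_k$ and a large $n$,
define $y$ by $\varphi_k(y)=\log n-2k$, so that $y$ lies in the final linear piece. Obtain
$\varphi_{k+1}$ by raising the slope to $1+1/k$ on $[y,y+k]$. Then $\varphi_{k+1}=\varphi_k+1$
beyond $y+k$.

The ratio of the new density to the old one equals $1$ below $y$, and lies in $[0,2]$ above $y$.
So the $\chi^2$ divergence is at most $\e^{2k}/n$. By the Cauchy-Schwarz inequality, every event
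$A$ that depends on $n$ samples satisfies
$$
 \Prob_{k+1}(A)^2\leq\exp(\e^{2k})\,\Prob_k(A).
$$
Take $A=\{|\log\hat W_n+\varphi_k(Y^*)|>\frac13\}$. By consistency, $\Prob_k(A)\to0$ as
$n\to\infty$. We can therefore choose $n=n_k$ so large that $\Prob_{k+1}(A)\leq1/k$, and so large
that $\e^{2k}n_{k-1}/n_k\leq1/k$, where $n_0=1$. We also have
$$
 \Prob_{k+1}\{Y^*\leq y+k\}=(1-\e^{k-1}/n)^n\leq\exp(-\e^{k-1}).
$$
Outside this event and $A$, we get $|\log\hat W_{n_k}+\varphi_{k+1}(Y^*)|\geq\frac23$.

The limit $\varphi=\lim\varphi_k$ has slope tending to $1$. It agrees with $\varphi_{k+1}$ up to a
point whose tail probability is $\e^{2k+2}/n_{k+1}$, and $n_k$ samples pass that point with
probability at most $1/(k+1)$. Under $\varphi$, therefore,
$|\log(\hat W_{n_k}/W_{n_k})|\geq\frac23$ with probability tending to one. This contradicts
consistency. \hfill$\blacksquare$

\end{document}
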